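# Optimal maintenance of automated DR devices and the machine repairman problem are EXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility with a limited number of crews must decide which of its automated demand response devices (ADRs) to repair. Index heuristics for this problem are usually justified by the PSPACE-hardness of general restless bandits. That result does not apply to devices that merely work, fail at a constant rate, and get repaired. We show that scheduling the repair of such devices is complete for exponential time. This holds when the states are observed before each event and when they are observed after it, and the problem remains EXP-hard with Gaussian meter noise. We also show that the classical machine repairman problem, with one repairman and exponential failure and repair times, is EXP-complete under both the average and the discounted criterion. None of these problems has a polynomial-time algorithm, and this conclusion rests on no unproved assumption.

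## Nomenclature

**Indices**

- $i$: device or machine
- $t$: DR event or round
- $s$: node of a verification game

**Constants and parameters**

- $D$, $M$: numbers of devices and crews
- $\lambda_i$, $c_i$: earnings while working, and cost of a reset
- $p_i$, $q_i$: failure and survival probabilities
- $f_i$, $\mu_i$: failure and repair rates in continuous time
- $\beta$: discount factor
- $v_i$: value of one repair
- $w_i$, $\rho_i$, $T$: weights, output coefficients and target that encode a circuit
- $\xi$: small parameter of the reductions

**Variables**

- $A_t$: devices repaired at time $t$
- $U_t$: core devices working after these repairs
- $X_t$, $S_t$: memory devices working before and after them

**Functions**

- $r$, $Y$: reward and value of the simulated control problem
- $g(z)=e^{-z}-1+z$

## I. Introduction

Demand response (DR) programs rely on devices that shed load when they receive a signal. These devices fail, and a utility has few crews to reset them. Abad and Iyengar [1] modeled the resulting scheduling problem as a restless bandit and proposed Whittle's index policy [2] for it. They could compute the true optimum only for identical devices with observable states. For the difficulty of the general case they appealed to the complexity of restless bandits.

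With observable states, their model is a discrete-time form of the machine repairman problem. In that problem each machine works for an exponential time and then waits for a repairman, who chooses which failed machine to serve. A priority rule is optimal when the goal is to keep all machines working at once [3]. For additive downtime costs, priority rules are known to be optimal under conditions on the rates [4], [5]. Beyond such cases there are index heuristics [6] and constant-factor approximations [7], [8].

Existing lower bounds do not explain why no general solution has been found. Papadimitriou and Tsitsiklis [9] proved that restless bandits are PSPACE-hard and that the control of closed queueing networks is EXP-complete. Their reductions use specially designed arms and routes. Deterministic periodic maintenance is NP-hard [10], and Moseley et al. [11] recently proved #P-hardness for stochastic scheduling on parallel machines. We know of no published hardness result, not even NP-hardness, for the repair of observable machines with memoryless lifetimes.

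We determine the complexity of both repair models. Theorem 1 shows that the ADR repair scheduling problem is EXP-complete, whether one asks for the optimal profit or only for the first decision. It also gives EXP-hardness for the noisy model of [1]. Theorem 2 shows that the classical problem with a single repairman is EXP-complete. That problem is a closed network with one server, one delay station and no routing decisions. In contrast, the Whittle policy is exactly optimal for observable ADRs that share a failure probability (Proposition 1).

The obstacle is that these models leave almost nothing to design. A repair never harms a device, failures cannot be induced, and devices interact only by competing for crews. We make all repairs almost equally profitable, so that the main concern is the risk of running out of work. This risk is a product over devices, and hence the exponential of a subset sum. Suitable linear rewards turn it into a penalty that vanishes at exactly one value of the sum. This one equation can force quickly failing devices to evaluate a circuit on the states of slowly failing ones. The circuit in turn rewards the slow devices for carrying out an exponentially long computation.

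The proof uses three ideas from elsewhere: the interactive proofs of Goldwasser, Kalai and Rothblum [12], reward shaping by a potential [13], and Karp's encoding of equations as digits of a subset sum [14].

## II. ADR repair scheduling problem

There are $D$ devices and $M$ crews. Before each event the utility resets at most $M$ devices, paying $c_i\ge0$ for device $i$. A reset device works during that event. Each working device earns $\lambda_i$ and then fails with probability $p_i=1-q_i$, independently of everything else. A failed device stays failed until it is reset. The objective is the expected profit, discounted by $\beta\in(0,1)$.

We consider the three information structures of [1].

- *Full:* the states are seen before each decision.
- *Slow:* the states during an event are seen after that event.
- *Noisy:* after each event the utility sees $-\mathbf 1\{i\text{ worked}\}$ plus independent $\mathcal N(0,\sigma^2)$ noise, for each $i$.

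The data, including the initial states or independent initial beliefs, are rational numbers written in binary. The *value problem* asks whether the optimal profit is at least a given number. The *action problem* asks whether some optimal policy resets a given device before the first event. EXP is the class of languages decidable in time $2^{\mathrm{poly}}$, and all reductions are polynomial-time many-one reductions.

### A. The value of a repair

A spell of operation is worth $\Lambda_i=\lambda_i/(1-\beta q_i)$ when it starts. A reset starts a new spell only if the device has failed. Let $v_i=\Lambda_i-c_i$, and let $b_{it}$ be the conditional probability that $i$ works just before decision $t$. The profit of any policy is then

$$\sum_i b_{i1}\Lambda_i+\mathbb E\sum_{t\ge1}\beta^{t-1}\sum_{i\in A_t}(v_i-b_{it}\Lambda_i). \tag{1}$$

With full information, resetting a working device is useless, and each repair of a failed device pays $v_i$.

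### B. A common failure probability

A subsidy for passivity is equivalent to an increase in $c_i$. With full information, the Whittle policy therefore repairs the failed devices with the largest positive $v_i$. A standard coupling shows that the full-information benchmark used in [1] for non-identical costs is exact.

**Proposition 1.** *With full information and $p_1=\dots=p_D$, the Whittle policy is optimal.*

*Proof.* By (1), devices with $v_i\le0$ can be ignored. Order the others by decreasing $v_i$. Up to a constant, the profit is a nonnegative combination, over $j$, of the expected discounted numbers of repairs among the first $j$ devices.

Let $N_t$ be the number of these $j$ devices that work during event $t$. Their expected discounted number of repairs is $(1-\beta q_1)\sum_t\beta^{t-1}\mathbb EN_t$ minus a constant. Every policy satisfies $N_{t+1}\le\min\{j,\,M+\mathrm{Bin}(N_t,q_1)\}$. The Whittle policy maximizes $N_1$ and attains equality. By induction it maximizes $N_t$ stochastically, for all $t$ and $j$. ∎

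## III. Encoding a computation

Fix an EXP-complete language $L$ and an input $\omega$. **From now on, $O(x)$ denotes a quantity of absolute value at most $2^{\mathrm{poly}(|\omega|)}x$.** Each reduction has a parameter $\xi$ on which these polynomials do not depend. We choose $\xi=2^{-\mathrm{poly}(|\omega|)}$ last, so that every $O(\xi)$ term is as small as required. We write $w(U)=\sum_{i\in U}w_i$, and likewise for other vectors. We abbreviate $S\setminus\{i\}$ to $S-i$.

### A. A verification game

We use the following theorem of [12].

*Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space, with one-way access to its coins and to the prover's messages. The maximum acceptance probability is at least $2/3$ on members and at most $1/3$ on nonmembers.*

Apply it to the exponentially padded version of $L$. A configuration of the verifier, together with a step counter and the last bit received, has polynomially many bits. This gives a one-player game with the following properties.

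- Nodes are strings $s$ of a polynomial length $k\ge|\omega|+2$. Each has a level $\ell(s)\in\{0,\dots,H\}$, where $H=O(1)$.
- Nodes of level $H$ are terminal and carry a payoff.
- Every other node has two distinct successors at the next level. At a *choice* node the player selects one. At a *chance* node a fair coin does.
- Levels, types, successors and payoffs are computable in polynomial time.

Let $\operatorname{val}(s)$ be the optimal expected payoff. We include in each node a flag that never changes. If it is on, the payoff is the indicator of acceptance. If it is off, the payoff is $1/2$. After adding a dummy first move, we have two choice nodes $s^+,s^-$ of level $0$ that differ only in the flag, with

$$\operatorname{val}(s^-)=\tfrac12,\qquad \operatorname{val}(s^+)\ge\tfrac23\ \text{ if }\omega\in L,\qquad \operatorname{val}(s^+)\le\tfrac13\ \text{ if }\omega\notin L. \tag{2}$$

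### B. Playing the game with random failures

Consider a set of working devices, each failing at rate one. After each failure a controller must instantly enlarge the surviving set to a member of a permitted family $\mathcal G$. The next lemma embeds the game in a control problem of this kind. Property (b) is its Bellman equation.

**Lemma 1.** *In polynomial time one can construct a set $\mathcal M$ of size $2K$, a dyadic number $\gamma\in(0,1/2]$, a circuit recognizing a family $\mathcal G$ of subsets of $\mathcal M$ with $\mathcal M\in\mathcal G$, two $K$-element members $S^\pm$, and a circuit computing a dyadic function $r$ on $\mathcal G$. Moreover, some function $Y=O(1)$ on the subsets of $\mathcal M$ has the following properties.*

*(a) $Y(X)=\max\{Y(S):X\subseteq S\in\mathcal G\}$. If $X$ lies in a $K$-element member, the maximum is attained at such a member.*

*(b) For $S\in\mathcal G$,*
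$$\gamma Y(S)=r(S)+\sum_{i\in S}\big(Y(S-i)-Y(S)\big).$$

*(c) $Y(S^\pm)$ is within $0.01$ of $\operatorname{val}(s^\pm)$, and $Y(\mathcal M)+K$ is within $0.01$ of $\operatorname{val}(s^+)$.*

*(d) Let $I=S^+\cap S^-$. If $S\supseteq I$, $|S|\ge K$ and $S\ne S^\pm$, then $Y(S)\le0$.*

*Proof.* **The family.** Take three blocks, numbered modulo 3. Each consists of $2k$ cells, one for each value of each bit. The code $C(s)$ is the set of $k$ cells in block $\ell(s)$ that spell $s$. Two kinds of sets of cells are called *patterns*, and each has a *height*.

- A *writing pattern* is $C(s)\cup P$, where $P\subseteq C(s')$ for a successor $s'$ of $s$. For terminal $s$ we require $P=\emptyset$. The height is $2k\ell(s)+|P|$ if $s$ is a chance node, and $2k\ell(s)$ otherwise.
- An *erasing pattern* is $P\cup C(s)$, where $\ell(s)\ge1$, $P$ lies in block $\ell(s)-1$, and $0<|P|<k$. The height is $2k\ell(s)-|P|$.

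A pattern meets one block or two consecutive blocks. It has at most $k$ cells in each, and exactly $k$ in at least one. It is a writing pattern precisely when its earlier, or only, block has $k$ cells. Thus a pattern determines $s$ and $P$, and can be recognized in polynomial time.

Let $K=6k$ and $\mathcal M=\{\text{cells}\}\times\{0,1\}$. Represent a set $Z$ of cells by the $K$-element set
$$[Z]=\{(j,\mathbf 1\{j\in Z\}):j\text{ a cell}\}.$$
Put $S^\pm=[C(s^\pm)]$. The family $\mathcal G$ contains $[Z]$ for every pattern $Z$, with the height $h$ of that pattern. It also contains every proper superset $S$ of $S^+$, with $h(S)=K-|S|<0$.

**The reward.** For $i\in S\in\mathcal G$, let $N(S,i)$ be the set of highest members of $\mathcal G$ that contain $S-i$. Denote their height by $h(S-i)$. If $S=[Z]$, the only candidates are $S$ and the set obtained by toggling the cell of $i$. If $|S|>K$, then $N(S,i)$ is $\{S-i\}$ when $S-i\in\mathcal G$, and $\{S\}$ otherwise. So $h(S-i)$ is computable in polynomial time.

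Let $\operatorname{pay}(S)$ be the payoff of $s$ if $S=[C(s)]$ with $s$ terminal, and zero otherwise. Define
$$r(S)=\gamma\big(h(S)+\operatorname{pay}(S)\big)-\sum_{i\in S}\big(h(S-i)-h(S)\big).$$

Consider an auxiliary walk on $\mathcal G$. Each $i\in S$ rings at rate one, and the controller then moves to a member of $N(S,i)$. The reward rate is $\gamma\operatorname{pay}(S)$ and the discount rate is $\gamma$. The optimal value $\pi$ lies in $[0,1]$ and satisfies

$$\gamma\pi(S)=\gamma\operatorname{pay}(S)+\sum_{i\in S}\Big(\max_{N(S,i)}\pi-\pi(S)\Big). \tag{3}$$

Put $Y=h+\pi$ on $\mathcal G$, and extend $Y$ by the formula in (a). This is consistent, since members $S\subsetneq S'$ satisfy $h(S')\le h(S)-1$. Heights are integers and $\pi\in[0,1]$, so
$$Y(S-i)=h(S-i)+\max_{N(S,i)}\pi.$$
Together with (3), this gives (b).

Members of size $K$ have $Y\ge0$, and larger members have $Y\le0$. This gives the rest of (a). It also gives (d), because $S^\pm$ are the only $K$-element members that contain $I$.

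**The walk plays the game.** On patterns, each cell rings at rate one. Toggling it is forced if the result is a higher pattern, optional if the result is a pattern of equal height, and impossible otherwise. The possible moves are as follows.

1. At a writing pattern with $|P|<k$, only $P$ can change. A change in the block of $C(s)$ leaves no block with exactly $k$ cells. A cell added to the third block gives a lower erasing pattern or no pattern.
2. At a chance node, every addition that keeps $P$ inside the code of a successor is forced, and removals from $P$ are impossible. The first cell to ring in the symmetric difference of the two codes selects the successor. The codes have equal size, so the selection is fair.
3. At a choice node, these additions and all removals from $P$ are optional. The controller therefore selects the successor.
4. Once $P=C(s')$, no cell can be added. Removing a cell of $C(s)$ raises the height to $2k\ell(s)+k+1$ and is forced.
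5. At an erasing pattern, removals from $P$ are forced. Every other change gives a lower pattern or no pattern. The walk thus reaches $[C(s')]$.

Hence no policy started at $[C(s)]$ has expected payoff above $\operatorname{val}(s)$. Optimal play attains this payoff with at most $2kH$ moves, each awaited for a mean time of at most one.

Starting from $\mathcal M$, the walk reaches a $K$-element member in mean time at most $K$. That member is $S^+$ or differs from it in one cell. In the latter case it is a writing pattern of the choice node $s^+$ with $|P|=1$, and one optional move returns it to $S^+$. So the optimal expected payoff from $\mathcal M$ is $\operatorname{val}(s^+)$.

In all these cases discounting loses at most $\gamma(K+2kH+1)$. Choosing $\gamma$ to make this at most $0.01$ proves (c). ∎

### C. From a circuit to one equation

**Lemma 2.** *In polynomial time one can construct a set $\mathcal L$ of $2J$ further elements, positive integers $w_i$ and rationals $\rho_i$ for $i\in\mathcal M\cup\mathcal L$, and an integer $T$, with the following property. For $S\subseteq\mathcal M$, the equation $w(S\cup B)=T$ has a solution $B\subseteq\mathcal L$ if and only if $S\in\mathcal G$. The solution $B(S)$ is then unique, has $J$ elements, and satisfies $\rho(S\cup B(S))=r(S)$.*

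*Proof.* Take a NAND circuit that uses every input, recognizes $\mathcal G$, and outputs $r$ in two's complement. For a gate with inputs $x_1,x_2$, introduce binary variables $z,z',y,y'$ and the equations
$$x_1+x_2+2z+y=3,\qquad z+z'=1,\qquad y+y'=1.$$
They have a unique solution. In it $z=\operatorname{NAND}(x_1,x_2)$, and exactly two of the four variables equal one. Let $\mathcal L$ be the set of all these variables. Add the equation $z=1$ for the gate that recognizes $\mathcal G$.

Every left side lies between 0 and 5. The system is therefore equivalent to the sum of its equations multiplied by distinct powers of 6. This defines $w$ and $T$. Let $\rho$ assign to the output bits of $r$ their signed place values, and zero to everything else. ∎

The function $g$ is nonnegative and vanishes at $0$. For $0<\varepsilon\le1$ and every nonzero integer $j$,

$$g(\varepsilon j)\ge\varepsilon^2/3. \tag{4}$$

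Both reductions produce the penalty $g\big(\pm\varepsilon(w(U)-T)\big)$ from the risk of idle crews.

## IV. Complexity of the ADR repair scheduling problem

To treat all three information structures together, we first analyze a fully observed *round model*. In each round at most $M$ failed devices are repaired, and a repair of $i$ pays $v_i$. A working device survives the round with probability $q_i^+$ if it has just been repaired, and with probability $q_i$ otherwise. We need two variants:

- the *full variant*, with $q_i=q_i^+$ for all $i$;
- the *slow variant*, with $q_i=(q_i^+)^2$ for all $i$.

### A. Problem parameters

Set
$$p=\xi^4,\quad \varepsilon=\xi^5,\quad \tau=\xi^{11},\quad \eta=\xi^{12},\quad \nu=\eta^{2J+1},\quad \beta=1-\gamma p,$$
$$m=K+J+1,\qquad M=2K+2J+2m,\qquad Q=\nu^{2m}\eta^Je^{-pK-\varepsilon T}.$$

There are $M$ *core* devices, in three classes.

| Class | Number | Survival probability | Constant $a_i$ |
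|---|---|---|---|
| memory, $\mathcal M$ | $2K$ | $q_i=e^{-p-\varepsilon w_i}$ | $3K+6$ |
| logic, $\mathcal L$ | $2J$ | $q_i^+=\eta e^{-\varepsilon w_i}$ | $3K+3$ |
| triggers, $\mathcal T$ | $2m$ | $q_i^+=\nu$ | $(K+J)(3K+6)+3$ |

There are also $M-m$ *fillers*, which fail after every round and have $v_i=1$. Initially only the devices in $I$ work.

Put $w_i=\rho_i=0$ for triggers. Put $d_i=\log(q_i^+/q_i)=O(p)$ for memory devices, and $d_i=0$ otherwise. For core devices let

$$u_i=a_i-\varepsilon w_i+\tau\rho_i,\qquad v_i=1+\beta Q\Big[d_i+u_i\Big(1+\frac{\beta q_i^+}{1-\beta q_i}\Big)\Big]. \tag{5}$$

Then $v_i\in[1/2,2]$. The factor multiplying $u_i$ is the expected discounted length of a spell of operation. So that term is equivalent to a payment of $\beta Qu_i$ in every round of the spell.

Call a set of core devices *balanced* if it has $K$ memory devices, $J$ logic devices and all the triggers. It then omits exactly $m-1$ core devices. Let $a^*$ be the common value of $a(U)$ on balanced sets, and let $u^*=a^*-\varepsilon T-1$.

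Let $F_t$ be the number of failed core devices at the start of round $t$. At most $M-(m-F_t)^+$ repairs are made in that round. Equality holds if at least $\min(m,F_t)$ core devices are repaired and fillers take up as many of the remaining crews as possible. Call a policy *busy* if it always does this.

Write $\mathbb E_t$ for expectation given the history up to and including decision $t$. Define
$$\psi_t=\mathbb E_t(m-F_{t+1})^+,\qquad \phi_t=u(U_t)-u^*+d(A_t)-\psi_t/Q.$$
Since $F_1\ge m$, the expected discounted payment $V$ of any policy satisfies

$$V\le V_0+\beta Q\sum_{t\ge1}\beta^{t-1}\mathbb E\phi_t, \tag{6}$$

with equality for busy policies. Here
$$V_0=\frac{M+\beta Qu^*}{1-\beta}-\beta Q\sum_{i\in I}\frac{u_i}{1-\beta q_i}.$$

Call a round *clean* if all logic devices and triggers are failed at its start. Round 1 is clean. Under any policy, each later round is unclean with probability $O(\eta)$.

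**Lemma 3.** *In every round, $\phi_t\le O(1)$. In a clean round, $\phi_t\le-1$ if $U_t$ is unbalanced, while if $U_t$ is balanced,*

$$\phi_t=\tau\rho(U_t)-g\big(\varepsilon(w(U_t)-T)-d(A_t)\big). \tag{7}$$

*Proof.* In every round $\phi_t\le a(U_t)-a^*+2-\psi_t/Q$, which gives the first claim. Now let the round be clean.

If $U_t$ is balanced, $\psi_t$ is the probability that all its members survive. This equals $Qe^{-z}$, where $z$ is the argument of $g$ in (7). Hence $\phi_t=\tau\rho(U_t)-z+1-e^{-z}$, which is (7).

Otherwise, let $U_t$ have $n_1$ memory devices and $n_2$ logic devices. If a trigger is missing, then $a(U_t)-a^*\le-3$. If none is missing, then
$$a(U_t)-a^*=(3K+3)(n_1+n_2-K-J)+3(n_1-K).$$
This is at most $-3$ when $n_1+n_2<K+J$. It is also at most $-3$ when $n_1+n_2=K+J$ and $n_1<K$. Two cases remain.

- If $n_1+n_2=K+J$ and $n_1>K$, then $n_2\le J-1$. Thus $\psi_t\ge\frac12\nu^{2m}\eta^{J-1}$.
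- If $n_1+n_2>K+J$, then $F_{t+1}<m$ whenever all members of $U_t$ other than one fixed trigger survive. Thus $\psi_t\ge\frac12\nu^{2m-1}\eta^{2J}$.

In both cases $\psi_t/Q\ge1/(2\eta)$, which outweighs $a(U_t)=O(1)$. ∎

### B. Optimal policy

Define the normalized value of a policy by $\widetilde V=p(V-V_0)/(\beta Q\tau)$.

**Lemma 4.** *The optimal normalized value is $Y(I)+O(\xi)$. A policy with $U_1$ unbalanced has $\widetilde V\le Y(I)-1+O(\xi)$. A policy with $U_1$ balanced has $\widetilde V\le Y(S_1)+O(\xi)$.*

*Proof.* Recall that $X_t\subseteq S_t$ are the sets of working memory devices before and after decision $t$. Let
$$\Delta_t=(p/\tau)\phi_t+\beta\,\mathbb E_tY(X_{t+1})-Y(X_t).$$
By (6) and telescoping,

$$\widetilde V\le Y(I)+\sum_{t\ge1}\beta^{t-1}\mathbb E\Delta_t, \tag{8}$$

with equality for busy policies.

Let $\chi_t$ indicate that a memory device is repaired in round $t$. The number of such repairs up to any time is at most $2K$ plus the number of earlier memory failures. These occur at rate $O(p)$ per round, and $1/(1-\beta)=O(1/p)$. Hence

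$$\sum_t\beta^{t-1}\mathbb E\chi_t=O(1). \tag{9}$$

A memory device has $1-q_i=p+O(p\xi)$ and $1-q_i^+=O(p)$. Two or more fail in one round with probability $O(p^2)$. Therefore, with $S=S_t$,

$$\beta\,\mathbb E_tY(X_{t+1})=Y(S)+p\Big[\sum_{i\in S}\big(Y(S-i)-Y(S)\big)-\gamma Y(S)\Big]+O(p\xi+p\chi_t). \tag{10}$$

The bracket is $O(1)$. By Lemma 1(b), it equals $-r(S)$ when $S\in\mathcal G$.

**Upper bound.** In a clean round with $U_t$ balanced, we claim that

$$\Delta_t\le Y(S_t)-Y(X_t)+O(p\xi+p\chi_t). \tag{11}$$

There are three cases.

- If $\chi_t=1$, the claim follows from (10) and $\phi_t\le O(\tau)$.
- If $\chi_t=0$ and $w(U_t)=T$, Lemma 2 gives $S_t\in\mathcal G$ and $\phi_t=\tau r(S_t)$. This cancels the bracket in (10).
- If $\chi_t=0$ and $w(U_t)\ne T$, then (4) gives $(p/\tau)\phi_t\le O(p)-p/(3\xi)$. This outweighs the bracket.

By Lemma 1(a), $Y(S_t)\le Y(X_t)$. In a clean round with $U_t$ unbalanced, $\Delta_t\le-p/\tau+O(1)\le-1$. In an unclean round $\Delta_t\le O(p/\tau)$, so unclean rounds contribute at most $O(\eta/\tau)=O(\xi)$ to (8). Summing with (9), and keeping the first round separate, gives all the upper bounds in the lemma.

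**Lower bound.** Call a round *short* if fewer than $m$ triggers are failed at its start. Given any past, the next round is short with probability $O(\nu^{m+1})$. Consider the following policy, which gives spare crews to fillers.

- In a clean round before the first short round, choose a $K$-element member $S\supseteq X_t$ of $\mathcal G$ with $Y(S)=Y(X_t)$. Make $U_t=S\cup B(S)\cup\mathcal T$.
- In an unclean round before the first short round, restore $U_t=U_{t-1}$.
- From the first short round on, repair every failed core device.

The first rule is feasible by Lemma 1(a), since $X_1\subseteq S^+$ and $X_t\subseteq S_{t-1}$. The first two rules repair at least $m$ triggers. Hence the policy is busy.

Under the first rule, (7) gives $\phi_t=\tau r(S)+O(p^2\chi_t)$. Since $p^3/\tau=\xi$, (10) gives $\Delta_t=O(p\xi+\xi\chi_t)$. By (9), these rounds contribute $O(\xi)$ to (8).

Under the second rule $U_t$ is balanced. Since $q_i\le q_i^+$, we have $\psi_t\le2Q$, and so $\Delta_t=O(p/\tau)$. These rounds contribute $O(\eta/\tau)=O(\xi)$.

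The third rule is in force in round $t$ with probability $O(t\nu^{m+1})$. Also $\psi_t=O(\nu^{m+1})$, because $F_{t+1}<m$ requires a short round. These rounds therefore contribute
$$O\Big(\frac p\tau\cdot\frac{\nu^{m+1}}{p^2}\Big(1+\frac{\nu^{m+1}}Q\Big)\Big)=O\Big(\frac{\nu+\nu^2\eta^{-J}}{p\tau}\Big)=O(\xi).$$
Thus this policy has $\widetilde V=Y(I)+O(\xi)$. ∎

### C. Full, slow and noisy information

**Theorem 1.** *With full information, and with slow information, the value problem and the action problem are EXP-complete. With noisy information both are EXP-hard. Hardness holds even when all devices have the same $\lambda_i$ and, in the noisy case, $1/\sigma$ is bounded by a polynomial in $D$.*

*Proof.* With full information the problem is a Markov decision process with $2^D$ states. With slow information every belief after the first event is $0$ or $q_i$, so there is only one more state. Linear programming solves both exactly in exponential time [15].

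For hardness, combine (2) with Lemmas 1 and 4. If $\omega\in L$, the optimal normalized value exceeds $0.64$, and every first decision with $S_1\ne S^+$ loses at least $0.1$. If $\omega\notin L$, it is below $0.52$, and every first decision with $S_1\ne S^-$ loses at least $0.1$.

The threshold $0.58$ therefore decides membership in $L$. So does the question whether a fixed device of $S^+\setminus S^-$ is repaired first. In unnormalized units both margins are at least $\beta Q\tau/(20p)=2^{-\mathrm{poly}(|\omega|)}$. Call an error *negligible* if it is less than a tenth of this amount. It remains to realize the round model, up to known constants and negligible errors, for each first decision.

**Full information.** Use the full variant, with $\lambda_i=2$ and $c_i=\Lambda_i-v_i\ge0$. By (1), this is the round model.

**Slow information.** Use the slow variant, and let a round consist of two events with discount factor $\beta_0=\sqrt\beta$. Core device $i$ has survival probability $q_i^+$ per event. Its initial belief is $q_i^+$ if $i\in I$, and zero otherwise. Fillers have failure probability one and initial belief zero.

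Let $\bar V=2M/(1-\beta_0)$. Add $M$ *clock* devices, each with $v_i=4\bar V$. Their survival probability and initial belief both equal a number $\zeta\in(0,\nu)$ chosen below. Give all devices a common $\lambda>8M\bar V/(\zeta(1-\beta_0))$, and choose $c_i\ge0$ to produce the prescribed $v_i$.

Every positive belief is at least $\zeta$. In (1), the future terms $v_i$ total at most $4M\bar V/(1-\beta_0)$. Resetting a device with positive belief costs more than twice that amount, and is thus worse than never resetting again. We may therefore allow only resets of devices with belief zero, which we call *available*.

Suppose for the moment that each clock device becomes available at event 2, and again exactly two events after each reset. Consider an event at which all clocks are available. Postponing one of them lowers its discounted payments, counted from that event, by at least $4\bar V/(1+\beta_0)>\bar V$. Core devices and fillers together pay at most $\bar V$. So it is optimal to give all crews to the clocks at every even event.

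The other repairs then take place at odd events. A core device reset at an odd event is unavailable at the next odd event with probability $q_i^+$. A core device that was already unavailable remains so with probability $(q_i^+)^2$. This is the slow variant of the round model.

The true clocks depart from the supposed behavior with probability at most $M\zeta$ per event. With resets restricted to available devices, this changes the repair payments by at most $4M^2\bar V\zeta/(1-\beta_0)^2$. The bound does not involve $\lambda$, and it is negligible for a suitable $\zeta=2^{-\mathrm{poly}(|\omega|)}$.

**Noisy information.** Use the same instance. A utility with slow information can simulate the noisy readings, so noise cannot increase the value of any first decision. Conversely, comparing a reading with $-1/2$ recovers the state with error probability at most $e^{-1/(8\sigma^2)}$. Following an optimal slow-information continuation on the decoded states loses at most
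$$De^{-1/(8\sigma^2)}\sum_i(\lambda+c_i)\big/(1-\beta_0)^2.$$
This is negligible for an integer $1/\sigma$ that is polynomial in $|\omega|\le D$.

**Rounding.** All parameters and thresholds can be computed to polynomially many bits in polynomial time. By coupling, a change of at most $\delta$ in the probabilities, payments and discount factor changes the profit of every policy by at most $2^{\mathrm{poly}(|\omega|)}\delta$. Rounding to rational data thus causes a negligible error. ∎

## V. Machine repairman problem

We now turn to continuous time and a single crew. Machine $i$ earns $\lambda_i\ge0$ per unit time while it works, and fails at rate $f_i>0$. Equivalently, $\lambda_i$ is its downtime cost. The repairman serves at most one failed machine at a time and may switch at any moment. The machine being served is restored at rate $\mu_i>0$. All states are observed. The *gain* of a policy is its long-run average earnings.

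**Theorem 2.** *Deciding whether the optimal gain is at least a given number is EXP-complete. The same holds for the optimal discounted earnings from a given state. Both statements hold whether or not voluntary idling is allowed.*

*Proof.* Under every policy, the state in which all machines have failed is reachable from every state. Hence stationary deterministic policies suffice, and linear programming gives membership in EXP [15].

**Construction.** The machines are those of $\mathcal C=\mathcal M\cup\mathcal L$ and one further machine, numbered $0$. Let $U$ be the set of working machines in $\mathcal C$, and let $S=U\cap\mathcal M$. In this section,
$$\varepsilon=\xi,\quad \tau=\xi^3,\quad f=\xi^{-2},\quad \kappa=\xi^{-6},$$
$$\Psi(U)=e^{\varepsilon(w(U)-T)},\qquad \Gamma=\kappa\Psi(\mathcal C)/\gamma.$$

| Machine | $f_i$ | $\mu_i$ | $u_i$ |
|---|---|---|---|
| $i\in\mathcal M$ | $1$ | $\kappa/(e^{\varepsilon w_i}-1)$ | $\varepsilon w_i+\tau\rho_i$ |
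| $i\in\mathcal L$ | $f$ | $\kappa/(e^{\varepsilon w_i}-1)$ | $\varepsilon w_i+\tau\rho_i$ |
| $0$ | $\kappa$ | $\gamma$ | $0$ |

Set $\lambda_i=\Gamma f_i/\mu_i+u_i>0$. Machine 0 nearly always supplies work. During its brief spells of operation the repairman may finish all other repairs, and the chance of this is roughly proportional to $\Psi(U)$.

Fix a stationary policy, and take probabilities in its steady state. Failures and repairs of each machine balance, so $f_i\,\mathbb P(i\text{ works})=\mu_i\,\mathbb P(i\text{ is served})$. The gain is therefore $\Gamma-\Gamma\,\mathbb P(\text{idle})+\mathbb E\,u(U)$.

Define a function of the state by
$$\Phi=\begin{cases}\tau Y(S)&\text{if machine 0 has failed},\\ \tau Y(\mathcal M)-\Psi(U)/\gamma&\text{if machine 0 works}.\end{cases}$$
Let $\mathcal A$ be the generator of the chain, and put
$$R=u(U)-\varepsilon T+1-\Gamma\,\mathbf 1\{\text{idle}\}+\mathcal A\Phi-\tau\gamma Y(\mathcal M).$$
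Since $\mathbb E\,\mathcal A\Phi=0$,

$$\text{gain}=\Gamma+\varepsilon T-1+\tau\gamma Y(\mathcal M)+\mathbb ER. \tag{12}$$

We show that the maximum of $\mathbb ER$ over policies is $O(\xi^4)$.

**Upper bound.** There are five cases.

1. *Machine 0 is being served.* Then
$$R=-g\big(-\varepsilon(w(U)-T)\big)+\tau\Big[\rho(U)+\sum_{i\in S}\big(Y(S-i)-Y(S)\big)-\gamma Y(S)\Big].$$
If $w(U)=T$, Lemmas 1(b) and 2 give $R=0$. Otherwise (4) gives $-O(\varepsilon^2)\le R\le0$.

2. *Machine 0 has failed and $i\in\mathcal C$ is being served.* Then $R=O(1)$, apart from a term $\tau\mu_i\big(Y(S\cup\{i\})-Y(S)\big)\le0$ that is present when $i\in\mathcal M$. This case has probability at most $\sum_{i\in\mathcal C}f_i/\mu_i=O(\xi^4)$.

3. *Machine 0 works and $i\in\mathcal C$ is being served.* The repair contributes $-\mu_i(e^{\varepsilon w_i}-1)\Psi(U)/\gamma=-\kappa\Psi(U)/\gamma$ to $\mathcal A\Phi$. The failure of machine 0 contributes $\kappa\Psi(U)/\gamma+O(\kappa\tau)$. Hence $R=O(\kappa\tau+f)=O(\xi^{-3})$.

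   Balance for machine 0 gives $\mathbb P(0\text{ works})\le\gamma/\kappa$. So the set of states in which 0 works and $i$ has failed is entered at rate at most $\gamma+f\gamma/\kappa\le2\gamma$. It is left at rate at least $\mu_i\,\mathbb P(0\text{ works},\ i\text{ is served})$. This case therefore has probability at most $\sum_{i\in\mathcal C}2\gamma/\mu_i=O(\xi^7)$.

4. *All machines work.* The failure of machine 0 contributes exactly $\Gamma$ to $\mathcal A\Phi$. Thus $R=O(f)=O(\xi^{-2})$. This case has probability at most $\gamma/\kappa=O(\xi^6)$.

5. *The repairman idles although a machine has failed.* If machine 0 has failed, then $R\le-\Gamma+O(1)<0$. Otherwise $U\ne\mathcal C$. Since $\Psi(\mathcal C)\ge1$, we have $\Psi(\mathcal C)-\Psi(U)\ge\varepsilon/2$. Hence $R\le-\kappa\varepsilon+O(\kappa\tau+f)<0$.

Adding these contributions gives $\mathbb ER\le O(\xi^4)$.

**Lower bound.** While machine 0 works, serve any failed machine. While it has failed, apply the first applicable rule below.

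- If $S\notin\mathcal G$, take a member $S'\supseteq S$ with $Y(S')=Y(S)$, and serve a machine of $S'\setminus S$.
- If some machine of $B(S)$ has failed, serve it.
- Serve machine 0.

This policy never idles voluntarily, so case 5 does not occur. By Lemma 1(a), the extra term in case 2 vanishes. Cases 2–4 therefore contribute $O(\xi^4)$ in absolute value. In case 1, $R=0$ unless some machine of $\mathcal L\setminus B(S)$ works.

Such a machine has worked without interruption since the last failure in $\{0\}\cup\mathcal M$. Indeed, machine 0 has been down throughout that interval. During it, $S$ stopped changing on reaching $\mathcal G$, and the only logic repairs came afterwards, within $B(S)$.

Failures in $\{0\}\cup\mathcal M$ occur at long-run rate at most $\gamma+2K$. A working logic machine has mean residual life $1/f$. The event in question thus has probability at most $2J(\gamma+2K)/f$, and it contributes $O(\varepsilon^2/f)=O(\xi^4)$ to $\mathbb ER$.

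**Conclusion.** By (12), the optimal gain is
$$\Gamma+\varepsilon T-1+\tau\gamma\big(Y(\mathcal M)+O(\xi)\big).$$
By (2) and Lemma 1(c), comparing it with $\Gamma+\varepsilon T-1+\tau\gamma(1/2-K)$ decides whether $\omega\in L$. The margin is at least $\tau\gamma/10$.

It remains to handle rounding and discounting. With $\xi$ now fixed, all rates lie between $2^{-\mathrm{poly}(|\omega|)}$ and $2^{\mathrm{poly}(|\omega|)}$. From any state, with probability at least $2^{-\mathrm{poly}(|\omega|)}$, all working machines fail before any repair ends. So the mean time to reach the all-failed state is at most $2^{\mathrm{poly}(|\omega|)}$, uniformly over policies. The relative value function of every stationary policy is therefore bounded by some $\Theta=2^{\mathrm{poly}(|\omega|)}$.

The Poisson equation now has two consequences. First, changing the data by at most $\delta$ changes each gain by at most $2^{\mathrm{poly}(|\omega|)}\delta$, so we may round the data to rationals. Second, the earnings $V_\alpha$ at discount rate $\alpha$ satisfy $|\alpha V_\alpha-\text{gain}|\le2\alpha\Theta$. Taking $\alpha\le\tau\gamma/(100\Theta)$ proves the discounted statement. ∎

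**Corollary 1.** *There is a constant $c>0$ such that no deterministic algorithm solves any of the problems in Theorems 1 and 2 within $2^{N^c}$ steps on all inputs of sufficiently large length $N$.*

*Proof.* By the time hierarchy theorem [16], some language in EXP cannot be decided in time bounded by a constant times $2^n$. It reduces to each of these problems with a polynomial increase in length. For small $c$, such an algorithm would decide the language within that bound. ∎

## VI. Conclusions

We showed that optimal repair scheduling is EXP-complete for independent devices with memoryless lifetimes. This holds in the ADR model with several crews and in the classical model with one repairman. Hardness persists when the ADR states must be inferred from noisy meter readings. With full information, a common failure probability makes the Whittle policy optimal. With unequal failure probabilities, no rule computable in polynomial time always makes an optimal decision.

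These results concern exact or high-precision optimization. The instances have exponentially separated time scales and exponentially small margins, so they do not conflict with the near-optimal performance reported in [1]. In Theorem 1 the number of crews, the discount factor and the noise level depend on the instance. We do not settle the ADR problem when any of these is fixed, or the repairman problem without preemption.

## References

[1] C. Abad and G. Iyengar, "A near-optimal maintenance policy for automated DR devices," arXiv:1410.5496, 2014.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] M. N. Katehakis and C. Derman, "Optimal repair allocation in a series system," *Math. Oper. Res.*, vol. 9, 1984.

[4] G. Koole and M. Vrijenhoek, "Scheduling a repairman in a finite source system," *Math. Methods Oper. Res.*, vol. 44, 1996.

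[5] S. M. R. Iravani and B. Kolfal, "When does the $c\mu$ rule apply to finite-population queueing systems?" *Oper. Res. Lett.*, vol. 33, 2005.

[6] K. D. Glazebrook, H. M. Mitchell, and P. S. Ansell, "Index policies for the maintenance of a collection of machines by a set of repairmen," *European J. Oper. Res.*, vol. 165, 2005.

[7] K. Munagala and P. Shi, "The stochastic machine replenishment problem," in *Proc. IPCO*, 2008.

[8] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[10] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

[11] B. Moseley, K. Pruhs, M. Uetz, and R. Zhou, "Minimizing completion times of stochastic jobs on parallel machines is hard," arXiv:2601.17425, 2026.

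[12] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, vol. 62, 2015.

[13] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[15] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[16] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, vol. 117, 1965.
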